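\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Cp}{\overline{\mathbb C}_+}
\newcommand{\ii}{\mathrm i}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Wc}{\mathcal W}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\imag}{Im}

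\title{Relative Degree and Zero Dynamics of Continuous-Time Linear Systems from Sampled Data: Exact Conditions and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what sampled input--output data reveal about the relative degree and the zero dynamics of a continuous-time linear system whose order is bounded but whose bandwidth is not. The data are noise-free and persistently exciting, and are collected via zero-order hold at finitely many sampling times. We show that $r+1$ pairwise incommensurate sampling times certify relative degree $r$, whatever the order, and that $r$ of them do not once the order bound is large. For a square system with a vector relative degree and a large order bound, the data certify neither stability nor instability of the zero dynamics. If the plant is also known to be stable, instability is certified exactly under an explicit determinant condition. When the order is known exactly, we prove that informativity for stable zero dynamics of multivariable systems is algorithmically undecidable. This holds for rational data at one sampling time and, for every $k$, for $k$ suitable sampling times with rationally independent reciprocals. For the same sampling times, Hilbert's tenth problem over $\Q$ reduces to informativity for strict relative degree $k$.
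\end{abstract}

\section{Introduction}

High-gain and funnel controllers need little knowledge of the plant, but they rely on its relative degree and on the stability of its zero dynamics \cite{BIR}. These are properties of the continuous-time plant, and sampling preserves neither of them \cite{AHS}. Schaa and Berger \cite{SB} used the Fundamental Lemma \cite{WRMM} and data informativity \cite{WETC} to test both properties in discrete time. In continuous time they observed that one sampling time settles relative degree zero, proposed to reconstruct the entire plant from three sampling times, and asked for conditions that characterize informativity for the two properties. The difficulty is aliasing. It is usually excluded by a bound on the imaginary parts of the poles \cite{CL,YTLYG}, or avoided by working with continuous records \cite{Wak}.

We treat this question without a bandwidth bound, for noise-free and persistently exciting data. The model class consists of the systems of McMillan degree at most $n$. Let $\kappa$ be the largest number of pairwise incommensurate sampling times among those used. There are three main results.

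First, the data determine the first $\kappa$ Markov parameters of the plant, for every $n$. Hence they certify a vector relative degree $(r_1,\dots,r_p)$ and its decoupling matrix whenever $\max_i r_i<\kappa$, even if they do not identify the plant. This condition is also necessary when $n$ exceeds the true order by at least $2^\kappa$ (Theorem~\ref{thm:rd}).

Second, consider a square plant with a vector relative degree, and let $n$ be large. Then the data are informative neither for stability nor for instability of the zero dynamics. Within the class of stable plants, instability is certified in exactly two cases: the static gain is singular, or $\max_i r_i<\kappa$ and the determinants of the static gain and the decoupling matrix have opposite signs (Theorem~\ref{thm:zd}).

Third, for multivariable plants of exactly known order, no algorithm decides informativity for the stability, or for the instability, of the zero dynamics. We prove this for every number $k$ of suitably chosen sampling times. For the same sampling times, informativity for strict relative degree $k$ is at least as hard as Hilbert's tenth problem over $\Q$ (Theorem~\ref{thm:und}). Thus the discrete-time test for the zero dynamics in \cite{SB} has no complete continuous-time counterpart. Example~\ref{ex:three} shows in addition that the identification from three data sets stated at the end of \cite[Sec.~5]{SB} can fail.

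Several tools have earlier sources. The divisibility of exponential polynomials in Lemma~\ref{lem:div} is classical in nature \cite{Ritt}. Its use here parallels discrete tomography, where equal line sums in $\kappa$ directions force equal moments below degree $\kappa$ \cite{AT,HT}. That two incommensurate uniform grids can miss a signal is also noted in \cite{Time}. Lemma~\ref{lem:unit} uses the interpolation by units known from strong stabilization \cite{YBL}. Logarithms of rotations were used to encode Diophantine equations in \cite{OPSW}, for a membership problem in matrix-exponential semigroups. In our setting the integers have to control the zeros of a single linear system, and to remain undetected at all sampling times.

Section~\ref{sec:pre} fixes the setting. Sections~\ref{sec:rd} and~\ref{sec:zd} treat the relative degree and the zero dynamics. Section~\ref{sec:und} contains the undecidability results, and Section~\ref{sec:con} concludes.

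\medskip\noindent\textbf{Notation.} We write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$ and $\Cp=\{s\in\C:\re s\ge0\}$. The imaginary unit is $\ii$, the $i$th unit vector is $e_i$, and $\Lc[f]$ is the Laplace transform of $f$. A rational matrix is stable if it has no pole in $\Cp$. The set of proper stable real rational matrices is $\Sc$, and $\|\cdot\|_\infty$ is the supremum norm on $\Cp$. The following symbols are introduced in Section~\ref{sec:pre}.

\begin{center}
\begin{tabular}{rl}
\toprule
$n(G)$, $f_G$, $M_j$ & McMillan degree, step response, Markov parameters\\
$r$, $r_*$, $\Gamma$ & vector relative degree, its largest entry, decoupling matrix\\
$h_1,\dots,h_k$ & sampling times\\
$\Lambda$, $\kappa$ & union of the sampling grids, number of commensurability classes\\
$\Sigma_n$, $\Sigma_n^{\rm st}$ & all systems, and all stable systems, with $n(G)\le n$\\
\bottomrule
\end{tabular}
\end{center}

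\section{Preliminaries: Sampled linear systems}\label{sec:pre}

\subsection{Step responses and structural properties}

A system is a proper real rational $p\times m$ matrix $G(s)=C(sI-A)^{-1}B+D$. It is always taken with a minimal realization $\dot x=Ax+Bu$, $y=Cx+Du$, whose dimension is $n(G)$. Its step response and Markov parameters are
\[
f_G(t)=D+\int_0^tCe^{A\tau}B\,d\tau,\qquad M_j=f_G^{(j)}(0).
\]
Thus $\Lc[f_G]=G/s$, $M_0=D$, and $M_j=CA^{j-1}B$ for $j\ge1$. An \emph{exponential polynomial} is a finite sum $\sum_\lambda P_\lambda(t)e^{\lambda t}$ with $\lambda\in\C$ and scalar or matrix polynomials $P_\lambda$. The step responses are exactly the real-valued exponential polynomials.

The system has vector relative degree $r=(r_1,\dots,r_p)\in\N_0^p$ and decoupling matrix $\Gamma$ if
\[
\lim_{s\to\infty}\diag(s^{r_1},\dots,s^{r_p})\,G(s)=\Gamma,\qquad \operatorname{rank}\Gamma=p.
\]
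Then the $i$th row of $M_j$ vanishes for $j<r_i$, and it equals the $i$th row $\Gamma_i$ of $\Gamma$ for $j=r_i$. We put $r_*=\max_ir_i$. The relative degree is strict if all $r_i$ are equal.

The zero dynamics are stable if every trajectory $(x,u)$ with $y=0$ tends to zero. For a square system this holds if, and only if, $\det G\not\equiv0$ and $G^{-1}$ is stable, since the invariant zeros of a minimal realization are the finite poles of $G^{-1}$ \cite[Sec.~6.5]{Kai}.

\subsection{Data informativity}

Fix sampling times $h_1,\dots,h_k>0$ and put $\Lambda=\bigcup_\nu h_\nu\N_0$. Two sampling times are commensurate if their ratio is rational, and $\kappa$ is the number of equivalence classes. The model class is $\Sigma_n=\{G:n(G)\le n\}$, unless its subclass $\Sigma_n^{\rm st}$ of stable systems is named.

The data $\Dc=(\Dc_1,\dots,\Dc_k)$ are finite input--output records of a true system $G\in\Sigma_n$. In $\Dc_\nu$ the input is held constant on intervals of length $h_\nu$, and the output is read on $h_\nu\N_0$. We assume the following throughout.

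\begin{itemize}
\item[(A)] The input of each $\Dc_\nu$ is persistently exciting of order $2n+1$, that is, its block Hankel matrix of depth $2n+1$ has full row rank. Moreover, $\Dc_\nu$ belongs to the controllable part $\Bc_\nu$ of the sampled behavior of $G$.
\end{itemize}

The last requirement holds if the experiments start at rest. It also holds if the sampled behaviors are controllable, as assumed in \cite[Sec.~5]{SB}.

\begin{definition}
A system \emph{explains} $\Dc$ if it reproduces each record from some initial state. The data are \emph{informative} for a property if all systems in the model class that explain $\Dc$ have it. A system $\tilde G$ is an \emph{alias} of $G$ if $f_{\tilde G}=f_G$ on $\Lambda$.
\end{definition}

\begin{lemma}\label{lem:data}
Under (A), a system $\tilde G\in\Sigma_n$ explains $\Dc$ if, and only if, it is an alias of $G$.
\end{lemma}

\begin{proof}
Let $\tilde\Bc_\nu$ be the sampled behavior of $\tilde G$. An alias has the same discrete-time transfer functions as $G$. Hence $\tilde\Bc_\nu$ has controllable part $\Bc_\nu$ and contains $\Dc_\nu$.

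Conversely, let $\tilde G$ explain $\Dc$. By the Fundamental Lemma \cite{WRMM}, the windows of length $n+1$ of $\Dc_\nu$ span all trajectories of $\Bc_\nu$ of that length. Since $\tilde\Bc_\nu$ has lag at most $n$, we obtain $\Bc_\nu\subseteq\tilde\Bc_\nu$. Take a trajectory of $\Bc_\nu$ that is zero for $n$ steps and has constant input afterwards. The zero samples force the free response of the sampled $\tilde G$ to vanish. Therefore $f_{\tilde G}=f_G$ on $h_\nu\N_0$.
\end{proof}

\subsection{Exponential polynomials on sampling grids}

\begin{lemma}\label{lem:div}
Let $f=\sum_\lambda P_\lambda(t)e^{\lambda t}$ be an exponential polynomial.
\begin{itemize}
\item[(i)] $f$ vanishes on $h\N$ if, and only if, the $P_\lambda$ sum to zero over every coset of $(2\pi\ii/h)\Z$. In this case $f=(1-e^{2\pi\ii t/h})g$ for an exponential polynomial $g$.
\item[(ii)] If $f$ vanishes on $\Lambda$, then $f^{(j)}(0)=0$ for $0\le j<\kappa$.
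\end{itemize}
\end{lemma}

\begin{proof}
The sequences $(l^j\mu^l)_{l\in\N}$ with $j\in\N_0$ and $\mu\ne0$ are linearly independent. This gives the equivalence in (i). If the coefficients on the coset of $\lambda_0$ sum to zero, this coset contributes $\sum_\lambda P_\lambda(t)(e^{\lambda t}-e^{\lambda_0t})$ to $f$. Each of these differences is divisible by $1-e^{2\pi\ii t/h}$.

For (ii), we may assume that $h_1,\dots,h_\kappa$ are pairwise incommensurate. Write $f=(1-e^{2\pi\ii t/h_1})g_1$. The first factor has no zero on $h_\nu\N$ for $2\le\nu\le\kappa$, so $g_1$ vanishes on these grids. By induction $f=g\prod_{\nu=1}^\kappa(1-e^{2\pi\ii t/h_\nu})$ for an exponential polynomial $g$. Each of the $\kappa$ factors vanishes at $t=0$.
\end{proof}

The order $\kappa$ is attained. Choose $\tau_j>0$ such that all sampling times of the $j$th class are integer multiples of $\tau_j$, and put
\begin{equation}\label{eq:ghost}
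\gamma(t)=e^{-t}\prod_{j=1}^\kappa\frac{\tau_j}{\pi}\sin\frac{\pi t}{\tau_j}=t^\kappa+O(t^{\kappa+1}),\qquad \Delta(s)=s\,\Lc[\gamma](s).
\end{equation}
Then $\gamma$ vanishes on $\Lambda$, the system $\Delta$ is stable, and $n(\Delta)\le2^\kappa$. For every real matrix $X$ of rank at most one, $G+\Delta X$ is thus an alias of $G$ of McMillan degree at most $n(G)+2^\kappa$.

\section{Relative degree of continuous-time systems}\label{sec:rd}

Each further incommensurate sampling time reveals one further Markov parameter. The case $\kappa=1$ of statement (i) below is the observation on relative degree zero in \cite{SB}.

\begin{theorem}\label{thm:rd}
Let $G\in\Sigma_n$ and let $\Dc$ satisfy (A).
\begin{itemize}
\item[(i)] All systems in $\Sigma_n$ that explain $\Dc$ have the same $M_0,\dots,M_{\kappa-1}$. If $G$ has vector relative degree $r$ with $r_*<\kappa$, then $\Dc$ is informative for $r$ and for the decoupling matrix.
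\item[(ii)] Let $n\ge n(G)+2^\kappa$. Then $\Dc$ is informative for vector relative degree $r$ if, and only if, $G$ has vector relative degree $r$ and $r_*<\kappa$.
\end{itemize}
\end{theorem}

\begin{proof}
Statement (i) follows from Lemma~\ref{lem:data} and Lemma~\ref{lem:div}(ii), applied to $f_G-f_{\tilde G}$. For (ii) it remains to consider a system $G$ with vector relative degree $r$ and some $r_i\ge\kappa$. If $r_i>\kappa$, then the $i$th row of $M_\kappa$ is nonzero for $G+\Delta e_ie_1^\top$. If $r_i=\kappa$, then this row is zero for $G-\Delta e_i\Gamma_i/\kappa!$. In both cases we have an alias in $\Sigma_n$ that does not have vector relative degree $r$.
\end{proof}

The common Markov parameters can be computed without identifying $G$. The data determine each $\Bc_\nu$, and hence the decompositions
\begin{equation}\label{eq:prony}
f_G(lh_\nu)=\sum_\mu Q_{\nu,\mu}(l)\,\mu^l,\qquad l\in\N_0,
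\end{equation}
with distinct $\mu\neq0$ and nonzero polynomials $Q_{\nu,\mu}$ of degree at most $n$. Algorithm~\ref{alg} searches for any exponential polynomial with these samples. It is understood in exact arithmetic.

\begin{algorithm}[h]
\caption{Determine the first $\kappa$ Markov parameters}\label{alg}
\begin{algorithmic}
\State \textbf{Input} order bound $n$, sampling times, decompositions \eqref{eq:prony}
\State $\Ec_0:=\{h_\nu^{-1}\log\mu:\ \mu\text{ occurs in \eqref{eq:prony} for }h_\nu\}$, with the principal logarithm
\For{$N=0,1,2,\dots$}
\State $\Ec_N:=\Ec_0+\{2\pi\ii\sum_\nu a_\nu/h_\nu:\ a_\nu\in\Z,\ |a_\nu|\le N\}$
\State let $g(t)=\sum_{\lambda\in\Ec_N}P_\lambda(t)e^{\lambda t}$ with unknown $P_\lambda$ of degree at most $n$
\If{the linear system $g(lh_\nu)=f_G(lh_\nu)$, $1\le\nu\le k$, $0\le l<(n+1)|\Ec_N|$, has a solution}
\State \Return $g(0),g'(0),\dots,g^{(\kappa-1)}(0)$
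\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}
Under (A), Algorithm~\ref{alg} terminates and returns $M_0,\dots,M_{\kappa-1}$.
\end{proposition}

\begin{proof}
On each grid, $g-f_G$ satisfies a linear recurrence of order $(n+1)|\Ec_N|$. Any solution $g$ therefore agrees with $f_G$ on $\Lambda$, and the output is correct by Lemma~\ref{lem:div}(ii).

For each $\nu$, the set $\Ec=\bigcup_N\Ec_N$ is a union of cosets of $(2\pi\ii/h_\nu)\Z$. On a coset outside $\Ec$ the coefficients of $f_G$ sum to zero, since otherwise the coset would meet $\Ec_0$. Deleting from $f_G$ the terms with exponents outside $\Ec$ thus preserves its values on $\Lambda$. The remaining function is a solution for large $N$.
\end{proof}

\section{Zero dynamics of continuous-time systems}\label{sec:zd}

In this section $G$ is square, with vector relative degree $r$ and decoupling matrix $\Gamma$.

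\subsection{Aliases with stable zero dynamics}

Our aim is to remove all unstable zeros of $G$ without changing the samples, the relative degree or the decoupling matrix. Call a real exponential polynomial \emph{invisible} if it vanishes on $\Lambda$ and its derivatives up to order $r_*$ vanish at $0$. Adding an invisible function to $f_G$ yields an alias with the same $r$ and $\Gamma$. For $N\in\N$ let
\[
\varphi_N(t)=\prod_{\nu=1}^k\Big(1-\cos^{2N}\frac{\pi t}{h_\nu}\Big)^{r_*+1}.
\]
The product of $\varphi_N$ with any real exponential polynomial is invisible. Moreover $0\le\varphi_N\le1$, and $\varphi_N(t)\to1$ as $N\to\infty$ for $t\in[0,\infty)\setminus\Lambda$.

\begin{lemma}\label{lem:unit}
There are an alias $G_1$ of $G$ with the same $r$ and $\Gamma$, a number $L>0$ and a proper real rational matrix $F$ such that
\begin{equation}\label{eq:unit}
F(\infty)=L\Gamma,\qquad F-G_1/s\in\Sc,\qquad F^{-1}\in\Sc,\qquad F^{-1}(0)=0.
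\end{equation}
If $G$ is stable and $\det\Gamma\det G(0)>0$, one can take $G_1=G$.
\end{lemma}

\begin{proof}
We begin with the last claim. The real matrices of positive determinant form a connected group, so $\Gamma^{-1}G(0)=\prod_l(I+X_l)$ with finitely many real $X_l$ of norm less than one. Then
\[
F(s)=\Big(1+\frac1s\Big)\,\Gamma\prod_l\Big(I+\frac{X_l}{s+1}\Big)
\]
satisfies \eqref{eq:unit} with $L=1$ and $G_1=G$.

In the general case, let $Z$ consist of $0$, the poles of $G$ in $\Cp$ and their real parts. Let $q\ge2$ be even and at least the order of every pole of $G/s$. For real numbers $c_\lambda=c_{\bar\lambda}$ consider the scalar function
\[
H=\Lc\Big[t^{q-1}\varphi_1(t)\sum_{\lambda\in Z}c_\lambda e^{\lambda t}\Big]=\sum_\mu\frac{b_\mu}{(s-\mu)^q}.
\]
The $b_\mu$ are linear in the $c_\lambda$. Up to the factor $(q-1)!$, the coefficient of $c_\lambda$ in $b_\lambda$ is the mean value of $\varphi_1$ if $\lambda$ is real, and that of $\varphi_1(t)(1+\cos(2t\imag\lambda))$ otherwise. Both are positive. Take $c_\lambda=1$ for real $\lambda$, and take the other $c_\lambda$ small and generic. Then $b_\lambda\ne0$ for all $\lambda\in Z$, and $b_\lambda>0$ for real $\lambda\in Z$. All poles of $H$ lie in $\Cp$, and its real poles lie in $Z$.

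In the variable $w=1/(s+1)$, which maps $\Cp$ into the closed unit disc, we have
\[
H=\frac{a(w)}{d(w)},\qquad d(w)=\prod_{b_\mu\ne0}\big(1-(1+\mu)w\big)^q,
\]
with real polynomials $a$, $d$ and $a(0)=0$, $d(0)=1$. The polynomial $a$ is nonzero at the roots of $d$. Since $q$ is even, it is positive at the real roots. Hermite interpolation of local branches of $\log a$ therefore gives a real polynomial $\ell$ with $\ell(0)=0$ for which $(e^\ell-a)/d$ is entire. Let $S$ be a Taylor polynomial at $0$ of this function, of such high degree that $a+dS$ has no zero in $|w|\le1$. Then $S(0)=1$.

Put $H_0=H+S(w)$. We have $H_0(\infty)=1$, and $1/H_0=d/(a+dS)\in\Sc$ vanishes to order $q$ on $Z$. In particular $G/(sH_0)\in\Sc$. Now let
\[
G_1=G+LsH\Gamma,\qquad F=\frac Gs+LH_0\Gamma=LH_0\Big(\Gamma+\frac{G}{LsH_0}\Big).
\]
The step responses of $G_1$ and $G$ differ by an invisible function, and $F-G_1/s=LS(w)\Gamma\in\Sc$. For large $L$ the last bracket has an inverse in $\Sc$, which proves \eqref{eq:unit}.
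\end{proof}

\begin{proposition}\label{prop:mp}
Every square system $G$ with a vector relative degree has an alias with the same vector relative degree, the same decoupling matrix and stable zero dynamics. If $G$ is stable and $\det\Gamma\det G(0)>0$, this alias can be chosen stable.
\end{proposition}

\begin{proof}
Take $G_1$, $L$ and $F$ from Lemma~\ref{lem:unit}. The improper matrix $sF$ has a stable inverse. We turn it into an alias in three steps.

\textbf{Step 1}: We correct the samples. Let $\epsilon$ be the decaying exponential polynomial with $\Lc[\epsilon]=F-L\Gamma-G_1/s$. Then $G_2=G_1+s\Lc[\varphi_N\epsilon]$ is an alias with the same $r$ and $\Gamma$, and
\[
F_2:=L\Gamma+G_2/s=F-\Lc[(1-\varphi_N)\epsilon].
\]
By dominated convergence $\|\Lc[(1-\varphi_N)\epsilon]\|_\infty\le\|(1-\varphi_N)\epsilon\|_{L^1}\to0$. We can thus fix $N$ such that $F_2^{-1}\in\Sc$ and $F_2^{-1}(0)=0$.

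\textbf{Step 2}: We replace the constant $L\Gamma$ by a strictly proper term. For $\Omega>0$ let
\[
V_\Omega=\diag\big((1+s/\Omega)^{-r_i-2}\big),\qquad F_\Omega=LV_\Omega\Gamma+G_2/s,\qquad W=\diag\big((s+1)^{r_i+1}\big).
\]
We claim that there is a constant $C_0$ such that, for all large $\Omega$,
\begin{equation}\label{eq:bound}
\|F_\Omega^{-1}W^{-1}\|_\infty\le C_0,\qquad F_\Omega^{-1}(0)=0.
\end{equation}
With $z_i=s^{r_i+1}(1+s/\Omega)^{-r_i-2}$ we have
\begin{equation}\label{eq:high}
\diag(s^{r_i+1})F_\Omega=\diag(1+Lz_i)\,\Gamma+\big(\diag(s^{r_i})G_2-\Gamma\big).
\end{equation}
Fix $R\ge\max\{2,4/L\}$ such that the last bracket has norm at most $1/(4\|\Gamma^{-1}\|)$ for $|s|\ge R$. Let $s\in\Cp$ and let $\Omega$ be large. If $R\le|s|\le\Omega^{3/2}$, then
\[
\frac1{|z_i|}\le\Big(1+\frac{|s|}\Omega\Big)\Big(\frac1{|s|}+\frac1\Omega\Big)^{r_i+1}\le\frac1R+\frac2\Omega+\frac1{\sqrt\Omega}\le\frac L2.
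\]
If $|s|\ge\Omega^{3/2}$, then $z_i=\Omega^{r_i+1}(1+s/\Omega)^{-1}(1+\Omega/s)^{-r_i-1}$ satisfies $|\arg z_i|\le2\pi/3$. In both cases $|1+Lz_i|\ge1/2$. The inverse of \eqref{eq:high} therefore has norm at most $4\|\Gamma^{-1}\|$, which gives the bound in \eqref{eq:bound} for $|s|\ge R$. For $|s|\le R$ we have $V_\Omega\to I$ uniformly as $\Omega\to\infty$, and
\[
F_\Omega^{-1}=\big(I+LF_2^{-1}(V_\Omega-I)\Gamma\big)^{-1}F_2^{-1}.
\]
This proves \eqref{eq:bound}.

\textbf{Step 3}: We make the new term invisible. The $i$th diagonal entry of $V_\Omega$ is $\Lc[v_i]$, where
\[
v_i(t)=\Omega^{r_i+2}t^{r_i+1}e^{-\Omega t}/(r_i+1)!.
\]
Let $\varepsilon>0$. We show that for every large $\Omega$ there is a decaying invisible $g_i$ with $\|v_i-g_i\|<\varepsilon$, where the norm is the sum of the $L^1(0,\infty)$ norms of the derivatives of order $0,\dots,r_i+1$.

Put $h=\min_\nu h_\nu$. Multiply $v_i$ by a fixed smooth function that equals $1$ on $[0,h/3]$ and $0$ on $[h/2,\infty)$. The resulting error is at most a polynomial in $\Omega$ times $e^{-\Omega h/3}$, and so is small for large $\Omega$. Now fix such an $\Omega$. The derivatives of $v_i$ up to order $r_i$ vanish at $0$. A small shift and a mollification thus approximate the product arbitrarily well by a smooth function with compact support in $(0,h)$. Since $\varphi_1>0$ on $(0,h)$, this function has the form $\varphi_1(t)e^{-t}y(e^{-t})$ with $y\in C^\infty[0,1]$. Replacing $y$ by a polynomial that is close to it in $C^{r_i+1}[0,1]$ gives $g_i$.

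The system $G_3=G_2+Ls\diag(\Lc[g_i])\Gamma$ is an alias with the same $r$ and $\Gamma$. Write $G_3/s=F_\Omega+X$. Integration by parts produces no boundary terms and gives $\|WX\|_\infty\le2^{r_*+1}L\|\Gamma\|\varepsilon$. Since $C_0$ is independent of $\Omega$, we may have chosen $\varepsilon$ so small that $\|F_\Omega^{-1}X\|_\infty<1$. Then
\[
G_3^{-1}=(I+F_\Omega^{-1}X)^{-1}F_\Omega^{-1}/s
\]
is stable by \eqref{eq:bound}. Finally, $G_3-G_1$ is stable, which gives the last claim.
\end{proof}

\subsection{Stability of zero dynamics and data informativity}

As in \cite{SB}, the data are informative for instability of the zero dynamics if no system in the model class that explains them has stable zero dynamics.

\begin{theorem}\label{thm:zd}
Let $G$ be square with vector relative degree $r$ and decoupling matrix $\Gamma$, and fix any sampling times. There is $n_0$, depending on $G$ and the sampling times, such that the following hold for all $n\ge n_0$ and all data satisfying (A).
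\begin{itemize}
\item[(i)] The data are not informative for stability of the zero dynamics in $\Sigma_n$, nor in $\Sigma_n^{\rm st}$ if $G$ is stable. For this statement $n\ge n(G)+2^\kappa$ suffices.
\item[(ii)] The data are not informative for instability of the zero dynamics in $\Sigma_n$.
\item[(iii)] Let $G$ be stable. The data are informative for instability of the zero dynamics in $\Sigma_n^{\rm st}$ if, and only if,
\begin{equation}\label{eq:sign}
\det G(0)=0\qquad\text{or}\qquad\big(r_*<\kappa\ \text{ and }\ \det\Gamma\det G(0)<0\big).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
For (i), choose a real $s_0>0$ that is neither a pole of $G$ nor a zero of $\Delta$. The alias $\tilde G=G-\Delta\,G(s_0)e_1e_1^\top/\Delta(s_0)$ satisfies $\tilde G(s_0)e_1=0$, so its zero dynamics are not stable. It is stable if $G$ is. Statement (ii) follows from Proposition~\ref{prop:mp} and Lemma~\ref{lem:data}.

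For (iii), assume \eqref{eq:sign} and let $\tilde G$ be a stable alias. Then $\tilde G(0)=\lim_{l\to\infty}f_G(lh_1)=G(0)$. If this matrix is singular, the zero dynamics of $\tilde G$ are not stable. Otherwise $r_*<\kappa$, and $\tilde G$ has the same $r$ and $\Gamma$ by Theorem~\ref{thm:rd}. Hence $\det\tilde G(s)$ has the sign of $\det\Gamma$ for large real $s$, and so it has a positive real zero.

Now assume that \eqref{eq:sign} fails. If $\det\Gamma\det G(0)>0$, then Proposition~\ref{prop:mp} gives a stable alias with stable zero dynamics. Otherwise this product is negative and $r_i\ge\kappa$ for some $i$. Subtract $2t^{r_i-\kappa}\gamma(t)e_i\Gamma_i/r_i!$ from $f_G$, with $\gamma$ from \eqref{eq:ghost}. This gives a stable alias with the same $r$ in which the $i$th row of $\Gamma$ has changed sign. Proposition~\ref{prop:mp} applies to it.
\end{proof}

\begin{remark}
For a stable, strictly proper single-input single-output plant, $\Gamma G(0)<0$ means that the step response starts in the wrong direction. This initial undershoot is the classical sign of an odd number of positive real zeros \cite{HB}. For a large order bound, Theorem~\ref{thm:zd} shows that undershoot and a zero at the origin are the only evidence of unstable zero dynamics that the data can provide. Condition \eqref{eq:sign} can be checked from \eqref{eq:prony} and Algorithm~\ref{alg}.
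\end{remark}

The aliases above may contain modes that sampling makes uncontrollable. Excluding such modes does not remove all ambiguity.

\begin{example}\label{ex:three}
Let $h_1,h_2,h_3$ have rationally independent reciprocals, and put $a=\pi/h_1$, $b=\pi/h_2$, $c=\pi/h_3$. Consider the two stable systems of order six with step responses
\[
f_\pm(t)=e^{-t}\sum_{\beta\in\{2b,\,-2a,\,2a-2b\}}\cos\big((\beta\pm c)t\big).
\]
They are different aliases of each other, because
\[
f_-(t)-f_+(t)=8e^{-t}\sin(at)\sin(bt)\sin(ct)\sin((a-b)t).
\]
Within either system, the difference of two distinct poles involves at least two of $a,b,c$. It therefore lies in none of $2\ii a\Z$, $2\ii b\Z$, $2\ii c\Z$, and all discretizations are minimal. The two systems thus have identical controllable sampled behaviors at all three sampling times, and no input--output data distinguish them. Hence the final corollary of \cite[Sec.~5]{SB} needs an additional hypothesis. The uniqueness theorem of that section is not affected by the example, as it concerns discretizations given in common state coordinates.
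\end{example}

\section{Undecidability for known McMillan degree}\label{sec:und}

Theorem~\ref{thm:zd} shows that stability of the zero dynamics can be certified only with a sufficiently tight order bound. We now assume the tightest one, $n=n(G)$.

Fix $k\ge1$ and Gaussian primes $z_1,\dots,z_k$ dividing distinct rational primes congruent to $1$ modulo $4$. Define $\vartheta_\nu\in(0,2\pi)$ by $e^{\ii\vartheta_\nu}=z_\nu/\bar z_\nu\in\Q(\ii)$. By unique factorization in $\Z[\ii]$, the numbers $\vartheta_1,\dots,\vartheta_k,\pi$ are rationally independent. Hence the sampling times
\begin{equation}\label{eq:times}
h_1=1,\qquad h_\nu=2\pi/\vartheta_\nu\quad(2\le\nu\le k)
\end{equation}
have rationally independent reciprocals. An \emph{instance} consists of an integer $n$ and data satisfying (A), generated from rest by a square system of McMillan degree exactly $n$. The inputs are rational, and each output entry in $\Dc_\nu$ is given in the form $a+bh_\nu$ with $a,b\in\Q$. For $k=1$ the data are simply rational.

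\subsection{Aliases indexed by integer vectors}

We work with complex coefficients. A complex step response $f$ stands for the real system with step response
\[
\begin{bmatrix}\re f&-\imag f\\ \imag f&\re f\end{bmatrix},
\]
which a constant similarity transforms into $\diag(f,\bar f)$. Strict relative degree and stability of the zero dynamics can therefore be read off from the complex transfer function.

For $d\ge4$ let
\[
\Wc=\{\omega\in\R^d:\ \omega_j\in j\vartheta_1+2\pi\Z\ \text{ for }j<d,\quad \omega_d\in d\vartheta_1+\tfrac\pi2+2\pi\Z\}.
\]
Put $w_l=\omega_l-2\omega_{l+1}+\omega_{l+2}$ and $w_*=w_{d-2}$. As $\omega$ runs through $\Wc$, the vector $(w_1,\dots,w_{d-3},w_*)$ runs through $(2\pi\Z)^{d-3}\times(\frac\pi2+2\pi\Z)$. Hence
\begin{equation}\label{eq:xi}
\xi(\omega):=\frac{(w_1,\dots,w_{d-3})}{4w_*}\in\Q^{d-3},\qquad \{\xi(\omega):\ \omega\in\Wc,\ w_*=\tfrac\pi2\}=\Z^{d-3}.
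\end{equation}

Call a nonzero polynomial $\chi=\sum_l\chi_lX^l\in\Q[X]$ \emph{indecomposable} if its coefficients sum to zero, but no proper nonempty subfamily of them does. An example is $X-1$. For such a polynomial put
\begin{equation}\label{eq:psi}
\psi(t)=\prod_{\nu=2}^k\chi(e^{\ii\vartheta_\nu t}),\qquad \theta=\prod_{\nu=2}^k\vartheta_\nu.
\end{equation}
For $k=1$ both products equal $1$. The function $\psi$ vanishes on $h_\nu\Z$ for $\nu\ge2$.

\begin{lemma}\label{lem:family}
Let $\chi$ be indecomposable and let $a\ge0$ with $e^{-a}\in\Q$. Let $D_0,D_1,B_j,C_j$ be matrices over $\Q(\ii)$, and let $P_j(t)=C_je^{N_jt}B_j$, where $N_j$ is a single nilpotent Jordan block. For $\omega\in\Wc$ let $G_\omega$ be the square system with complex step response
\[
f_\omega(t)=D_0+tD_1+\psi(t)\sum_{j=1}^dP_j(t)e^{(-a+\ii\omega_j)t}.
\]
Then all $G_\omega$ have the same McMillan degree $n$. One can compute an instance such that the systems in $\Sigma_n$ that explain it are exactly the $G_\omega$, $\omega\in\Wc$.
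\end{lemma}

\begin{proof}
For a matrix polynomial $P$, let $\ord P$ be the smallest size of $N$ in a representation $P(t)=Ce^{Nt}B$. In a minimal representation $N$ is nilpotent and unique up to similarity. The function $\ord$ is subadditive. Restriction to the image of $N$ shows that $\ord P'<\ord P$ for $P\ne0$. Realizing the impulse response pole by pole, we see that a step response $\sum_\lambda P_\lambda e^{\lambda t}$ has McMillan degree
\begin{equation}\label{eq:deg}
\ord P_0'+\sum_{\lambda\ne0}\ord P_\lambda.
\end{equation}

The nonzero exponents of $\diag(f_\omega,\bar f_\omega)$ are
\[
-a\pm\ii\Big(\omega_j+\sum_{\nu\ge2}l_\nu\vartheta_\nu\Big),\qquad P_j\ne0,\quad 0\le l_\nu\le\deg\chi.
\]
Together with $0$ they are pairwise incongruent modulo $2\pi\ii$. So $n$ is independent of $\omega$ and computable from \eqref{eq:deg}. The values of $f_\omega$ on $\N_0$ lie in $\Q(\ii)$ and are independent of $\omega$. On the other grids $f_\omega(t)=D_0+tD_1$. Any rational persistently exciting inputs therefore yield a computable instance that all $G_\omega$ explain.

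By Lemma~\ref{lem:data}, it remains to show that every alias $\tilde G\in\Sigma_n$ belongs to the family. Let $P_\lambda$ and $\tilde P_\mu$ be the coefficients of the step responses of some $G_\omega$ and of $\tilde G$, after the constant similarity. We apply Lemma~\ref{lem:div}(i) with $h=1$. For each nonzero exponent $\lambda$, the $\tilde P_\mu$ with $\mu\in\lambda+2\pi\ii\Z$ sum to $P_\lambda$, so they contribute at least $\ord P_\lambda$ to $n(\tilde G)$. The $\tilde P_\mu$ with $\mu\in2\pi\ii\Z$ sum to $P_0$. They contribute at least $\ord P_0'$, and strictly more if one of them with $\mu\neq0$ is nonzero.

Since $n(\tilde G)\le n$, all these bounds are attained and no other exponents occur. In particular $\tilde P_0=P_0$. For $\lambda\ne0$, the direct sum of minimal representations of the $\tilde P_\mu$ is a minimal representation of $P_\lambda$. The latter has a single Jordan block, being a subquotient of some $N_j$. Hence exactly one $\tilde P_\mu$ is nonzero. As $\tilde G$ is real, it arises from $f_\omega$ by adding some $2\pi\ii m_{j,l}$, $m_{j,l}\in\Z$, to the exponent with index $(j,l)=(j,l_2,\dots,l_k)$.

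Now let $\nu\ge2$. By rational independence, two shifted exponents are congruent modulo $\ii\vartheta_\nu$ exactly when they have the same $j$, the same $m_{j,l}$ and the same $l_{\nu'}$ for all $\nu'\ne\nu$. By Lemma~\ref{lem:div}(i) with $h=h_\nu$, the numbers $\chi_{l_\nu}$ sum to zero over each congruence class. Since $\chi$ is indecomposable, $m_{j,l}$ does not depend on $l_\nu$. Thus it depends on $j$ only, and $\tilde G$ belongs to the family.
\end{proof}

\begin{lemma}\label{lem:flat}
For every $E\in\N$ one can compute an indecomposable $\chi$ with $\chi(e^y)=y+O(y^{E+1})$ as $y\to0$.
\end{lemma}

\begin{proof}
For every $Y\in\Q[X]$ of degree at most $E$, the polynomial
\[
\chi(X)=\sum_{l=1}^E\frac{(-1)^{l-1}}l(X-1)^l+(X-1)^{E+1}Y(X)
\]
has the required expansion. Suppose that the sum of its coefficients over a set $I\subseteq\{0,\dots,2E+1\}$ is independent of $Y$. Then all differences of order $E+1$ of the indicator function of $I$ vanish, so this function is a polynomial of degree at most $E$. It takes some value at least $E+1$ times and is therefore constant. Hence each proper nonempty $I$ excludes only an affine hyperplane of polynomials $Y$, and we choose $Y$ outside these hyperplanes.
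\end{proof}

\subsection{Diophantine equations and the zero dynamics}

We construct systems with one critical zero near the imaginary axis. The side on which it lies is governed by the sign of a polynomial in $\omega$.

\begin{proposition}\label{prop:red}
From a nonzero $Q\in\Z[\xi_1,\dots,\xi_{d-3}]$ one can compute two families $(G_\omega^+)$ and $(G_\omega^-)$ as in Lemma~\ref{lem:family} such that the following are equivalent:
\begin{itemize}
\item[(a)] $Q$ has no integer zero.
\item[(b)] Every $G_\omega^+$ has stable zero dynamics.
\item[(c)] No $G_\omega^-$ has stable zero dynamics.
\end{itemize}
\end{proposition}

\begin{proof}
\textbf{Step 1}: We express (a) as a sign condition. Let
\[
\Phi(\omega)=\big((4w_*)^{\deg Q}Q(\xi(\omega))\big)^2+\big(w_*^2-\tfrac52\big)^2-\tfrac12.
\]
This is an even polynomial in $\omega$ with rational coefficients. It does not change if the same number is added to all $\omega_j$. On $\Wc$, the second term is less than $\frac12$ if $w_*=\frac\pi2$ and greater than $1$ otherwise. By \eqref{eq:xi}, $\Phi$ is positive on $\Wc$ if (a) holds, and it takes a negative value on $\Wc$ if (a) fails.

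Choose even integers $\rho\ge\deg\Phi+k$ and $E>\rho d$, and expand
\[
\Phi(\zeta)\prod_{j=1}^d\zeta_j^{-\rho}=\sum_\alpha c_\alpha\prod_{j=1}^d\zeta_j^{-\alpha_j},\qquad c_\alpha\in\Q,\quad k\le\alpha_j\le\rho.
\]

\textbf{Step 2}: We replace the powers of $\zeta_j^{-1}$ by functions that are hidden at $h_2,\dots,h_k$. Take $\chi$ from Lemma~\ref{lem:flat}, and write \eqref{eq:psi} as $\psi(t)=\sum_{\mu=1}^M\psi_\mu e^{\ii\beta_\mu t}$ with distinct real $\beta_\mu$ and nonzero rational $\psi_\mu$. For an integer $\alpha\ge k$ define the real rational function
\begin{equation}\label{eq:U}
U_\alpha(\zeta)=\Lc\Big[\ii\,\psi(t)\frac{(\ii t)^{\alpha-k}}{(\alpha-1)!}\Big](\ii\zeta)=\frac{(\alpha-k)!}{(\alpha-1)!}\sum_{\mu=1}^M\frac{\psi_\mu}{(\zeta-\beta_\mu)^{\alpha-k+1}}.
\end{equation}
Since $\psi(t)=\theta(\ii t)^{k-1}(1+O(t^E))$ as $t\to0$, we have
\begin{equation}\label{eq:asym}
U_\alpha(\zeta)=\theta\zeta^{-\alpha}+O(\zeta^{-\alpha-E})\qquad(\zeta\to\infty).
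\end{equation}
Let $\Pi=\sum_{\alpha=E/2}^{E/2+M-1}U_\alpha^2$. By the invertibility of Vandermonde matrices, $\Pi$ is positive at every real point other than the $\beta_\mu$. Moreover $\zeta^E\Pi(\zeta)\to\theta^2$ as $\zeta\to\infty$.

By rational independence, the numbers $-\omega_j$ with $\omega\in\Wc$ keep a positive distance from $0$ and from all $\beta_\mu$. It follows that $\omega_j^E\,\Pi(-\omega_j)$ has a positive lower bound on $\Wc$, and that $\omega_j^E\,\Pi(\tau-\omega_j)$ converges to it uniformly on $\Wc$ as $\tau\to0$ in $\C$. We can thus choose small $\eta,a\in(0,1]$ with $\eta,e^{-a}\in\Q$, and $c_1>0$, with the following property. For all $\omega\in\Wc$, the points
\[
\zeta_j=\eta-\ii a-\omega_j
\]
keep a positive distance from $0$ and the $\beta_\mu$, and
\begin{equation}\label{eq:sector}
|\Pi(\zeta_j)|\ge c_1|\zeta_j|^{-E},\qquad|\arg\Pi(\zeta_j)|\le\frac\pi6,\qquad\Big|\arg\prod_{j=1}^d\zeta_j^{-\rho}\Big|\le\frac\pi6.
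\end{equation}

The symmetries of $\Phi$ give $\Phi(\zeta)=\Phi(\omega)$. Put $x=\max_j|\zeta_j|^{-1}$. By \eqref{eq:asym} there is $C_1>0$ such that, for all $\omega\in\Wc$,
\begin{equation}\label{eq:main}
\Big|\sum_\alpha c_\alpha\prod_jU_{\alpha_j}(\zeta_j)-\theta^d\Phi(\omega)\prod_j\zeta_j^{-\rho}\Big|\le C_1x^E.
\end{equation}
Choose a rational $C_2\ge5(C_1+1)/c_1$ and let
\begin{equation}\label{eq:g0}
g_0=\sum_\alpha c_\alpha\prod_jU_{\alpha_j}(\zeta_j)+C_2\sum_j\Pi(\zeta_j).
\end{equation}
The second sum will dominate all error terms, but it is negligible when all $\omega_j$ tend to infinity with fixed differences.

\textbf{Step 3}: We realize $g_0$, up to a small error, as the gain of a network at $s_0=\ii\eta$. Formula \eqref{eq:g0} is a linear combination of products of factors $U_\alpha(\zeta_j)$. Number all occurrences of such factors by $1,\dots,q$, in order of increasing $j$. Let $K\in\{0,1\}^{q\times q}$ have entry $1$ at $(l,l')$ if $l$ is the next factor after $l'$ in the same product. Then $K$ is strictly lower triangular. Let $b\in\Q^q$ have entry $1$ at the first factor of each product, and let $c\in\Q^q$ carry the coefficient of each product at its last factor. All other entries are zero. If $T^0$ is the diagonal matrix of the $q$ factors, then
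\begin{equation}\label{eq:net}
c^\top(I-T^0K)^{-1}T^0b=g_0.
\end{equation}

Lemma~\ref{lem:family} requires all factors with the same $j$ to share one Jordan block. Let $\alpha_1,\dots,\alpha_{q_j}$ now denote the indices $\alpha$ of these factors, and take an integer $J$ larger than $E$ and all $\alpha_l$. Let $N_j$ be the lower shift matrix of size $(q_j+1)J$. Consider the submatrix of $e^{N_jt}$ with rows $lJ+\alpha_l-k$ and columns $lJ$, for $1\le l\le q_j$. It is lower triangular, and for $l\ge l'$ its $(l,l')$ entry is a nonzero multiple of $t^{(l-l')J+\alpha_l-k}$. Scale the rows so that the diagonal entries become
\[
\frac{\ii\,(\ii t)^{\alpha_l-k}}{s_0\,(\alpha_l-1)!}.
\]
Then conjugate by $\diag(\sigma^l)$ with a rational $\sigma\in(0,1)$, which multiplies the $(l,l')$ entry by $\sigma^{l-l'}$. Call the result $R_j(t)$.

Let $T(s)$ be the transfer function with step response $\psi(t)\diag\big(R_j(t)e^{(-a+\ii\omega_j)t}\big)$. It is stable and lower triangular, and $T(0)=0$. Put $\zeta_j(s)=-\ii(s+a)-\omega_j$, so that $\zeta_j(s_0)=\zeta_j$. By \eqref{eq:U}, the diagonal entries of $T$ are $(s/s_0)U_{\alpha_l}(\zeta_j(s))$. Every other nonzero entry is a fixed multiple of $\sigma^{l-l'}sU_\alpha(\zeta_j(s))$ with some $\alpha\ge E$. Thus $T(s_0)=T^0+O(\sigma x^E)$ uniformly on $\Wc$, and $T^0$ is bounded on $\Wc$. Define
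\[
g(s)=\Big(\frac{s_0+1}{s+1}\Big)^qc^\top(I-T(s)K)^{-1}T(s)b.
\]
As $TK$ is strictly lower triangular, $(I-TK)^{-1}T$ is a polynomial of degree at most $q$ in the entries of $T$. By \eqref{eq:net} we can fix $\sigma$ such that $|g(s_0)-g_0|\le x^E$ on $\Wc$. With \eqref{eq:sector} and \eqref{eq:main} we obtain
\begin{equation}\label{eq:split}
g(s_0)=\theta^d\Phi(\omega)\prod_j\zeta_j^{-\rho}+C_2\sum_j\Pi(\zeta_j)+R,\qquad|R|\le\frac{C_2}5\sum_j|\Pi(\zeta_j)|.
\end{equation}

If (a) holds, all summands in \eqref{eq:split} except $R$ have arguments in $[-\frac\pi6,\frac\pi6]$. Since $\frac{\sqrt3}2-\frac15>\frac12(1+\frac15)$, this gives
\begin{equation}\label{eq:pos}
\re g(s_0)\ge\tfrac12|g(s_0)|>0\qquad\text{for all }\omega\in\Wc.
\end{equation}
If (a) fails, take $\omega\in\Wc$ with $\Phi(\omega)<0$ and add $2\pi N$, $N\in\N$, to all its entries. As $N\to\infty$, the first term of \eqref{eq:split} is asymptotic to a negative multiple of $N^{-\rho d}$, while the others are $O(N^{-E})$. Hence
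\begin{equation}\label{eq:neg}
\re g(s_0)\le-\tfrac12|g(s_0)|<0\qquad\text{for some }\omega\in\Wc.
\end{equation}

\textbf{Step 4}: We turn the sign of $\re g(s_0)$ into the position of a zero. For a rational $\varepsilon\ne0$, let $(A_0,b_0,c_0)$ be a realization over $\Q(\ii)$ in companion form with
\[
\det(sI-A_0)=(s-s_0)(s+1)^q,\qquad c_0^\top(sI-A_0)^{-1}b_0=-\frac{\varepsilon(s_0+1)^q}{\det(sI-A_0)}.
\]
Define the complex transfer function
\[
G_\omega(s)=\begin{bmatrix}I&0\\0&s^{-1}I\end{bmatrix}\mathcal N(s),\qquad
\mathcal N(s)=\begin{bmatrix}I-T(s)K&-T(s)bc_0^\top\\-b_0c^\top&sI-A_0\end{bmatrix}.
\]
Its step response has the form required in Lemma~\ref{lem:family}. Since $\det(I-TK)=1$, a Schur complement gives
\[
\det\mathcal N(s)=(s+1)^q\big(s-s_0+\varepsilon g(s)\big).
\]
The matrix $\mathcal N$ has no pole in $\Cp$, and $\det\mathcal N(0)=-s_0\neq0$. So $G_\omega$ has stable zero dynamics if, and only if, $s-s_0+\varepsilon g(s)$ has no zero in $\Cp$.

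On the half-plane $\re s\ge-a/2$ we have $|\zeta_j(s)-\beta_\mu|\ge a/2$. The entries of $T(s)/(s+1)$ and their derivatives are therefore bounded there, uniformly in $\omega$. The same holds for $g$, which is a polynomial in these entries and $1/(s+1)$. Choose $|\varepsilon|$ so small that $|\varepsilon g|\le a/2$ and $|\varepsilon g'|\le1/4$ on this half-plane, for all $\omega\in\Wc$. Then $s\mapsto s_0-\varepsilon g(s)$ is a contraction of the half-plane into itself. Its unique fixed point $s_*$ satisfies $|s_*-s_0+\varepsilon g(s_0)|\le\frac14|s_*-s_0|$, and therefore
\[
|s_*-s_0+\varepsilon g(s_0)|\le\tfrac13|\varepsilon g(s_0)|.
\]
The zero dynamics are stable exactly when $\re s_*<0$. Under either \eqref{eq:pos} or \eqref{eq:neg}, $\re s_*$ is nonzero and has the sign of $-\varepsilon\re g(s_0)$. Taking $\varepsilon>0$ gives the family $G_\omega^+$, and taking $\varepsilon<0$ gives $G_\omega^-$.

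Finally, all choices are effective. The functions $U_\alpha$ and $\Pi$ are explicit rational functions with computable coefficients. The bounds \eqref{eq:sector} and \eqref{eq:main}, and those used to choose $\sigma$, follow from their expansions at infinity when $|\omega_j|$ exceeds a computable number, and from numerical evaluation at the finitely many remaining values of $\omega_j$. The bounds used to choose $\varepsilon$ follow directly from \eqref{eq:U}.
\end{proof}

\subsection{Undecidability of data informativity}

We use two known results. By the theorem of Davis, Putnam, Robinson and Matiyasevich, no algorithm decides whether an integer polynomial has an integer zero, even for a suitable fixed bound on the degree and the number of unknowns \cite{Mat}. By \cite{Val}, every integer polynomial $Q$ can effectively be written as $Q(\xi)=\det(Y_0+\sum_l\xi_lY_l)$ with rational square matrices $Y_l$.

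\begin{theorem}\label{thm:und}
Fix $k\ge1$ and the sampling times \eqref{eq:times}. Consider instances as defined above, so that the true system is square, its McMillan degree is known, and all $k$ records are persistently exciting.
\begin{itemize}
\item[(i)] No algorithm decides whether the data are informative for stability of the zero dynamics. The same is true for instability. Both problems remain undecidable when the order and the number of inputs are bounded by a suitable constant depending only on $k$.
\item[(ii)] From any integer polynomial one can compute an instance that is informative for strict relative degree $k$ if, and only if, the polynomial has no rational zero.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:red} and Lemma~\ref{lem:family}, an algorithm for either problem in (i) would decide whether $Q$ has an integer zero. The numbers $\rho,E,M,q,J$, and with them all dimensions, can be bounded in terms of $k$, $d$ and $\deg Q$. This proves (i).

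For (ii), let $Q_0$ be the given polynomial, in $v$ unknowns. Define an integer polynomial in $d-3=v+4$ unknowns by
\[
Q(\xi)=S^{\deg Q_0}\,Q_0(\xi_1/S,\dots,\xi_v/S),\qquad S=1+\xi_{v+1}^2+\dots+\xi_{v+4}^2.
\]
A rational zero of $Q$ gives a rational zero of $Q_0$. By the four-square theorem, a rational zero of $Q_0$ gives an integer zero of $Q$. In view of \eqref{eq:xi}, $Q_0$ has a rational zero exactly when $Q(\xi(\omega))=0$ for some $\omega\in\Wc$.

Write $Q(\xi)=\det(Y_0+\sum_l\xi_lY_l)$, and define rational matrices $L_j$ by the identity
\[
\sum_{j=1}^d\omega_jL_j=4w_*Y_0+\sum_{l=1}^{d-3}w_lY_l.
\]
All second differences of a constant vector vanish, so $\sum_jL_j=0$. Apply Lemma~\ref{lem:family} with $\chi=X-1$, $a=0$, $D_0=D_1=0$ and $P_j(t)=L_je^{Nt}$, where $N$ is a single nilpotent Jordan block. Then
\[
f_\omega(t)=\psi(t)\Big(\sum_jL_je^{\ii\omega_jt}\Big)e^{Nt}=\theta\,(\ii t)^k\sum_j\omega_jL_j+O(t^{k+1}).
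\]
Hence $G_\omega$ has strict relative degree $k$ exactly when $\sum_j\omega_jL_j$ is invertible, that is, when $Q(\xi(\omega))\ne0$. The instance is informative exactly when this holds for all $\omega\in\Wc$.
\end{proof}

\begin{remark}
Recent preprints prove that no algorithm decides whether an integer polynomial has a rational zero; see \cite{OAI} and \cite[Cor.~1.2]{BB}. By that result, the problem in Theorem~\ref{thm:und}(ii) is undecidable as well. With the $k$ sampling times \eqref{eq:times}, every strict relative degree below $k$ is thus read off by Algorithm~\ref{alg}, while informativity for relative degree $k$ cannot be tested. None of our theorems depends on these preprints.
\end{remark}

\begin{remark}
For $k=1$, all systems in the construction have minimal discretizations. Undecidability thus arises although the data identify a controllable discrete-time model of the correct order. For $k\ge2$, the oscillatory modes are not excited in the samples at $h_2,\dots,h_k$. Some feature of this kind is needed for unbounded frequencies to occur. Indeed, suppose that the discrete-time transfer functions at two incommensurate sampling times $h,h'$ both have degree $n$. Then $e^{\lambda h}$ and $e^{\lambda h'}$ are among their poles for every pole $\lambda$ of an alias in $\Sigma_n$, which leaves finitely many possibilities for $\lambda$.
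\end{remark}

\section{Conclusion}\label{sec:con}

For noise-free, persistently exciting data and no bandwidth bound, relative degree and zero dynamics behave very differently. Relative degree $r$ is certified by $r+1$ pairwise incommensurate sampling times, at every order and without identification of the plant. Stability of the zero dynamics of a square plant is never certified under a generous order bound. For multivariable plants of exactly known order, it is undecidable whether it is certified. A complete test therefore needs further assumptions, for instance on the bandwidth.

Two questions remain open. Our undecidability proofs use many inputs and outputs, and we do not know whether the single-input single-output problems are decidable. Furthermore, Theorem~\ref{thm:rd} relies on exact data, and a quantitative version for noisy data and a large but finite bandwidth would be of practical interest.

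\end{document}
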